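# An Unbiased Algorithm for Finite-Horizon Continuous Imitation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study offline imitation from $N$ demonstrations in an MDP with horizon $H$ and state space $[0,1]^d$, whose rewards and transitions are $(L,\alpha)$-Hölder in the state. The expert may be discontinuous, stochastic, suboptimal and history dependent, and the action space is arbitrary. We prove three results. First, we give a simple algorithm that copies the action of a nearby demonstration, selected so that the selection introduces no bias. Second, we show that its imitation gap is $\tilde O(LH^2N^{-\alpha/d})$ and prove a matching lower bound, which determines the minimax rate in $N$, $H$ and $L$ up to logarithms. Third, we show that cloning cell by cell on a grid cannot beat $N^{-\alpha/(\alpha+d)}$. An example shows that nearest-neighbour cloning has no uniform rate at all.

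## I. Introduction

The statistical limits of offline imitation are known when there are finitely many states. Rajaraman et al. [1] proved a lower bound of order $|\mathcal S|H^2/N$ on the expected loss of value. They matched it up to a factor $\log N$ for every Markov expert, with no dependence on the number of actions. We ask the same question for continuous states: what is the minimax rate if the environment is regular and nothing is assumed about the expert? To our knowledge even the exponent of $N$ was unknown.

Most guarantees for large state spaces require the expert's policy to be learnable. Ross and Bagnell [2] reduce imitation to classification, and Foster et al. [3] assume a realizable policy class of bounded complexity. Maran et al. [4] bound the gap by a Wasserstein distance between the two policies. In our setting no learner can make these estimation errors small (Remark 4). Other works use known transitions or a simulator [5], [6]. Simchowitz et al. [7] show that errors can compound exponentially in deterministic systems, which our assumptions do not cover.

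The closest treatment of general experts is by Block et al. [8]. They analyze a "replica" process that preserves the expert's marginals, and our ideal process plays a similar role. Their guarantee requires stabilizing controllers and an accurately fitted generative model, and it does not give a minimax rate.

Our starting point is the work of Gampa, Kondamudi and Lakshmanan [9] on regret in the Hölder model of Ortner and Ryabko [10]. They replace each state by its cell and charge the replacement to Hölder continuity. They then control the aggregated problem *under the assumption that sampling in the cells is unbiased*. They also bound discretizing algorithms from below, by placing two different optimal actions in one cell. We carry this plan over to imitation, without using their theorems. The main step is to make unbiased sampling hold by construction. The error of the aggregated problem is then zero, and the cells can shrink almost to the spacing of the data.

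Several of our tools are borrowed. We order states along a space-filling curve, as Platzman and Bartholdi [11] do. We retire a sample after using it, as Fonteneau et al. [12] do for policy evaluation. We reuse one Poisson sample many times by a variant of the soft local times of Popov and Teixeira [13], and we bound its depletion by the argument of Khas'minskii [14].

## II. Terminology and Problem Definition

The state space is $\mathcal S=[0,1]^d$ with the sup norm, and the action space is any standard Borel space. An episode has $H\ge2$ steps and starts from a law $\nu_1$. The transition kernels are $P_h(\cdot|s,a)$ and the rewards are $r_h(s,a)\in[0,1]$. Fix $\alpha\in(0,1]$ and $L\ge2$, and put
$$\beta=\alpha/d .$$

**Assumption 1.** For all $h,s,s',a$, we have $|r_h(s,a)-r_h(s',a)|\le L\|s-s'\|^\alpha$.

**Assumption 2.** For all $h,s,s',a$, we have $\mathrm{TV}\big(P_h(\cdot|s,a),P_h(\cdot|s',a)\big)\le L\|s-s'\|^\alpha$.

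No continuity in the action is required. Policies may be randomized and history dependent, and $J(\pi)$ denotes the expected total reward of $\pi$.

The learner receives a set $\mathcal D$ of $N\ge2$ independent trajectories $(s_1,a_1,\dots,s_H,a_H)$ of an arbitrary policy $\pi_E$. It sees no rewards, does not know the kernels and cannot interact with the MDP. It returns a policy $\hat\pi$. As in [1], its performance is measured by
$$\mathrm{Gap}=J(\pi_E)-\mathbb E\,J(\hat\pi),$$
where the expectation is over $\mathcal D$. Section V treats the stronger criterion $\mathbb E|J(\pi_E)-J(\hat\pi)|$.

**Keys.** Write each coordinate of a state in binary, using terminating expansions where possible and $1=0.111\ldots$. Interleave the digits of the $d$ coordinates and order the resulting strings lexicographically. A *cube of level $l$* is a set of states that share the first $l$ digits of every coordinate. Each cube is an interval of this order. For $d=1$ the order is the usual one.

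A *key* is a pair $(s,\xi)$ with a tie-breaker $\xi\in[0,1]$. Keys are ordered lexicographically, and the order is closed into a circle.

We attach independent uniform tie-breakers $\xi_1,\dots,\xi_H$ to an expert trajectory. Call the result $\omega\in\Omega$ and its law $\mu$. Its key at step $h$ is $k_h(\omega)=(s_h,\xi_h)$. This key has law $\lambda_h=\nu_h\otimes\mathrm{Unif}$, where $\nu_h$ is the law of the expert's state. For every expert, Markov or not,
$$\nu_{h+1}=\int P_h\big(\cdot\,|s_h(\omega),a_h(\omega)\big)\,\mu(d\omega).\tag{1}$$

Let $m_h(k,k')$ be the $\lambda_h$-mass of the forward arc from $k$ to $k'$. The order on states is induced by an injective Borel map into $[0,1]$, obtained by reading the string in base 3. The randomized probability integral transform therefore gives, for every fixed key $k$,
$$K\sim\lambda_h\ \Longrightarrow\ m_h(k,K)\text{ and }m_h(K,k)\text{ are uniform on }[0,1].\tag{2}$$
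The function $m_h$ is unknown to the learner and appears only in the analysis.

## III. Algorithm

The policy keeps a pool of demonstrations, each with a counter. At every step a pointer starts at the current state and moves forward around the circle, lowering the counters it meets. The first demonstration whose counter runs out is copied.

> **Algorithm 1: SWEEP**
>
> **Input:** demonstrations $\mathcal D$ and decrements $\kappa_1,\dots,\kappa_H>0$.
>
> **At the start of an episode:** Draw $M\sim\mathrm{Poisson}(N/2)$. Put the first $\min(M,N)$ demonstrations in the pool. Give each its tie-breakers and an independent counter, uniform on $(0,N/2]$.
>
> **For** $h=1,\dots,H$:
> 1. Observe the state $x$ and draw a uniform tie-breaker $\xi$. If the pool is empty, play any action and skip steps 2–4.
> 2. Arrange the pool on the circle by the keys $k_h$.
> 3. Move forward from $(x,\xi)$, for as many laps as needed, subtracting $\kappa_h$ from each counter met. Stop as soon as a counter is at most $0$.
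> 4. Play the step-$h$ action of that demonstration and remove it from the pool.

A counter with value $u$ runs out on lap $\lceil u/\kappa_h\rceil$. Each step therefore takes $O(N)$ arithmetic operations and key comparisons.

### A. Decrements

Suppose the pointer meets four counters with values $7,3,9,2$, in this order. With $\kappa_h=4$ it stops at the second, close to where it began. With $\kappa_h=1$ it stops at the fourth, on the second lap. Large decrements thus select close demonstrations. However, they can exhaust a small group of demonstrations that stay together for a long time. An occasional small decrement moves the learner away from such a group.

Let $2^{v(h)}$ be the largest power of two dividing $h$. Our main schedule is
$$\kappa_h=\bar\kappa\,2^{-2v(h)/(1+\beta)},\qquad \bar\kappa=\frac{N}{32\Lambda\ln N},\qquad \Lambda=\sum_{l=0}^{\lfloor\log_2H\rfloor}2^{-l(1-\beta)/(1+\beta)}.\tag{3}$$
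We always have $\Lambda\le1+\log_2H$. Also $\Lambda\le4/(1-\beta)$ when $\beta<1$, and $\Lambda<5$ when $d\ge2$.

## IV. Results

We compare the real episode with an *ideal run*, which differs from it in two ways.

First, the ideal pool is infinite. It contains $M$ demonstrations as in Algorithm 1, with $\mathcal D$ extended by independent copies if $M>N$. It also contains *phantoms*, which form an independent Poisson process of pairs $(\omega,u)$ with intensity $\mu\otimes\mathrm{Leb}$ and counters $u>N/2$. The whole pool is then a Poisson process on $\Omega\times(0,\infty)$ with intensity $\mu\otimes\mathrm{Leb}$. We call such a pool *fresh*.

Second, the ideal run replaces its state by the state of the selected demonstration. It starts at $X_1\sim\nu_1$. At step $h$ it sweeps from the key $K_h=(X_h,\xi)$, with a new uniform $\xi$, and selects $\omega_h$. Writing $(S_h,A_h)=(s_h(\omega_h),a_h(\omega_h))$, it earns $r_h(S_h,A_h)$ and draws $X_{h+1}\sim P_h(\cdot|S_h,A_h)$ with new randomness.

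Let $R$ and $R^\circ$ be the total rewards of the real and ideal runs. Then
$$\mathrm{Gap}=\underbrace{J(\pi_E)-\mathbb ER^\circ}_{\Delta_{bias}}+\underbrace{\mathbb E(R^\circ-R)}_{\Delta_{error}} .$$

We use the superposition, mapping and marking theorems for Poisson processes. We also use the Mecke equation [15, Theorem 4.1]: if $\Pi$ is Poisson with intensity $\eta$ and $F\ge0$ is measurable, then $\mathbb E\sum_{z\in\Pi}F(z,\Pi\setminus\{z\})=\int\mathbb EF(z,\Pi)\,\eta(dz)$.

### A. Bounding $\Delta_{bias}$

Consider one sweep of a fresh pool at step $h$, from a fixed key $k$, with decrement $\kappa$. Write $m(\omega)=m_h(k,k_h(\omega))$ and
$$t(\omega,u)=\kappa\big(\lceil u/\kappa\rceil-1+m(\omega)\big).$$
By (2), $t$ maps $\mu\otimes\mathrm{Leb}$ to Lebesgue measure on $(0,\infty)$. The values of $t$ on the pool thus form a Poisson process of rate one, and their minimum $T$ is exponential with mean one.

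Almost surely the points of the pool have distinct values of $m$, all in $(0,1)$. The pointer therefore selects the point with $t=T$. From any other point $(\omega,u)$ it subtracts
$$D(\omega)=\kappa\cdot\#\{j\in\{0,1,\dots\}:\ \kappa(j+m(\omega))\le T\}.$$
This formula defines $D$ on all of $\Omega$, and $\{t\le T\}=\{u\le D(\omega)\}$. Finally, put
$$\rho_\kappa(m)=\frac{\kappa e^{-\kappa m}}{1-e^{-\kappa}},\qquad\text{so that}\qquad\int_0^1\rho_\kappa=1,\quad \rho_\kappa\le1+\kappa .\tag{4}$$

**Lemma 1.** *For this sweep the following hold.*

*(a) The selected point has density $e^{-t(\omega,u)}=\mathbb P(u\le D(\omega))$ with respect to $\mu\otimes\mathrm{Leb}$.*

*(b) The selected trajectory has density $\rho_\kappa(m(\omega))=\mathbb ED(\omega)$ with respect to $\mu$.*

*(c) The updated pool is fresh and independent of the selected point.*

*(d) If $0<\zeta\le1/4$ and $\zeta\kappa\le1/4$, then $\mathbb Ee^{\zeta D(\omega)}-1\le2\zeta\,\mathbb ED(\omega)$ for every $\omega$.*

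*Proof.* Let $\Pi$ be the pool and $z^*$ the selected point. A point $z$ is selected exactly when no other point lies in $\{t\le t(z)\}$, a set of intensity $t(z)$. The Mecke equation and independence on disjoint sets give
$$\mathbb EF\big(z^*,\Pi\cap\{t>T\}\big)=\int e^{-t(z)}\,\mathbb EF\big(z,\Pi\cap\{t>t(z)\}\big)\,(\mu\otimes\mathrm{Leb})(dz).$$
This proves (a). Integrating over $u$ gives $\kappa\sum_{j\ge0}e^{-\kappa(j+m)}=\rho_\kappa(m)$, which is (b).

The display also shows that, given $z^*$, the other points are Poisson on $\{u>D(\omega)\}$. The shift $u\mapsto u-D(\omega)$ carries their intensity to $\mu\otimes\mathrm{Leb}$ on $\Omega\times(0,\infty)$, whatever $z^*$ is. This proves (c).

For (d), we have $\mathbb P(D(\omega)\ge\kappa(j+1))=e^{-\kappa(j+m)}$ with $m=m(\omega)$. Summing over $j$,
$$\mathbb Ee^{\zeta D(\omega)}-1=\frac{(e^{\zeta\kappa}-1)e^{-\kappa m}}{1-e^{-(1-\zeta)\kappa}} .$$
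Now $e^{\zeta\kappa}-1\le\frac32\zeta\kappa$. By concavity the denominator is at least $(1-\zeta)(1-e^{-\kappa})\ge\frac34(1-e^{-\kappa})$. ∎

Let $\mathcal F_h$ be generated by the keys $K_i$ and the selected points of the ideal run for $i\le h$. Let $D_h$ be the function $D$ of step $h$, which is $\mathcal F_h$-measurable, and put $G_h=D_1+\dots+D_h$. By Lemma 1(c) and induction, the pool before step $h$ is fresh and independent of $(\mathcal F_{h-1},K_h)$. So Lemma 1 applies conditionally at every step.

**Lemma 2.** *For every $h$ and $\omega$, we have $K_h\sim\lambda_h$, $\omega_h\sim\mu$ and $\mathbb ED_h(\omega)=1$. In particular $\Delta_{bias}=0$. Moreover, for $0\le g<h$,*
$$\mathbb E[D_h(\omega)\mid\mathcal F_g]\le1+\min_{g<i\le h}\kappa_i .\tag{5}$$

*Proof.* Fix $g$. For $h>g$, let $Q_h$ be the conditional law of $K_h$ given $\mathcal F_g$, and put
$$f_h(\omega)=\int\rho_{\kappa_h}\big(m_h(k,k_h(\omega))\big)\,Q_h(dk).$$
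By Lemma 1(b), $f_h(\omega)=\mathbb E[D_h(\omega)|\mathcal F_g]$, and $f_h$ is also the conditional density of $\omega_h$. For any constant $B$ we have two implications:

- If $Q_h\le B\lambda_h$, then $f_h\le B$ everywhere, by (2) and (4).
- If $f_h\le B$, then $Q_{h+1}\le B\lambda_{h+1}$, by (1).

Both remain true with equalities in place of inequalities. For $g=0$ we have $Q_1=\lambda_1$, so $Q_h=\lambda_h$ and $f_h\equiv1$ for all $h$. Hence $(S_h,A_h)$ has the law of the expert's pair at step $h$, and $\mathbb ER^\circ=J(\pi_E)$.

For general $g$ and any $i>g$, (4) gives $f_i\le1+\kappa_i$. The two implications carry this bound to every $h\ge i$. ∎

Inequality (5) says that a single small decrement spreads the learner out, and that no later dynamics can concentrate it again.

### B. Bounding $\Delta_{error}$

The two runs differ because $S_h$ is not $X_h$, and because the ideal run may select a phantom. We bound these effects in turn.

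**Lemma 3.** $\mathbb E\|X_h-S_h\|^\alpha\le6\kappa_h^{-\beta}$.

*Proof.* Drop the index $h$. Distances are at most one, so we may assume $\kappa\ge1$.

Let $I$ be an order interval of states, and let $y(k)$ be the $\lambda$-mass of the keys above $k$ whose state is in $I$. On the event $X\in I$, the variable $y(K)$ has density one on $[0,\nu(I)]$, because $K\sim\lambda$. If $X\in I$ and $S\notin I$, the pointer has crossed all those keys, so $T\ge\kappa y(K)$. Since $T$ is exponential given $K$,
$$\mathbb P(X\in I,\ S\notin I)\le\int_0^\infty e^{-\kappa y}\,dy=1/\kappa .\tag{6}$$
If $S$ precedes $X$, the pointer has crossed every key above $K$. The same calculation with $I=\mathcal S$ shows that this has probability at most $1/\kappa$.

Let $d=1$. By Lemma 2, $X$ and $S$ have the same law. Hence $\mathbb E|X-S|=2\,\mathbb E(X-S)_+\le2/\kappa$, and Jensen's inequality finishes this case.

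Let $d\ge2$ and $l_0=\lfloor d^{-1}\log_2\kappa\rfloor$. By (6), $X$ and $S$ lie in different cubes of level $l$ with probability at most $2^{ld}/\kappa$. If $l$ is the first such level, their distance is at most $2^{-(l-1)}$. Since $d-\alpha\ge1$,
$$\mathbb E\|X-S\|^\alpha\le2^{-l_0\alpha}+\sum_{l=1}^{l_0}2^{-(l-1)\alpha}\frac{2^{ld}}\kappa\le2\kappa^{-\beta}+4\kappa^{-\beta}.\qquad∎$$

Let $p$ be the probability that the ideal run ever selects a phantom.

**Lemma 4.** *Suppose that $\sum_{h=g+1}^H\big(1+\min_{g<i\le h}\kappa_i\big)\le\Gamma$ for all $0\le g<H$. Then $p\le8\Gamma e^{-N/(8\Gamma)}$.*

*Proof.* Put $\zeta=1/(4\Gamma)$. Taking $g=h-1$ shows that $\Gamma\ge1+\kappa_h$, so Lemma 1(d) applies at every step. Fix $\omega$ and let $W_h=e^{\zeta D_h(\omega)}-1\ge0$. By Lemma 1(d) and (5), for every $g$,
$$\mathbb E\Big[\sum_{h>g}W_h\,\Big|\,\mathcal F_g\Big]\le2\zeta\Gamma=\tfrac12 .$$
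Summing out the last index repeatedly gives $\mathbb E\sum_{h_1<\dots<h_j}W_{h_1}\cdots W_{h_j}\le2^{-j}$. Therefore
$$\mathbb Ee^{\zeta G_H(\omega)}=\mathbb E\prod_h(1+W_h)\le2 .$$

A point with counter $u$ just before step $h$ had initial counter $u+G_{h-1}(\omega)$. By Lemma 1(a), the probability of selecting a phantom at step $h$ is
$$\mathbb E\iint\mathbf 1\{0<u\le D_h(\omega),\ u+G_{h-1}(\omega)>N/2\}\,du\,\mu(d\omega).$$
The inner integral equals $(G_h(\omega)-N/2)_+-(G_{h-1}(\omega)-N/2)_+$. Summing over $h$ and using $x_+\le e^{\zeta x}/\zeta$, we get
$$p\le\int\mathbb E\big(G_H(\omega)-N/2\big)_+\,\mu(d\omega)\le\frac2\zeta e^{-\zeta N/2}.\qquad∎$$

**Lemma 5.** *The two runs can be coupled so that*
$$\mathbb E|R-R^\circ|\le9LH\sum_{h=1}^H\kappa_h^{-\beta}+H\Big(p+\frac2N\Big).$$

*Proof.* Let the runs share the initial state, $M$, the tie-breakers and the counters of the real demonstrations. Say that they *separate* when $M>N$, when the ideal run selects a phantom, or when their states differ.

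Until they separate, both pointers start from the same key, lower the same real counters and select the same demonstration. The next states then have laws $P_h(\cdot|X_h,A_h)$ and $P_h(\cdot|S_h,A_h)$. We couple these maximally. By Assumption 2 they differ with conditional probability at most $L\|X_h-S_h\|^\alpha$. After separation the transitions are drawn independently.

Let $E=L\sum_h\mathbb E\|X_h-S_h\|^\alpha$. We have $\mathbb P(M>N)\le e^{N/2}2^{-N}\le2/N$, so the runs separate with probability at most $E+p+2/N$. In that case $|R-R^\circ|\le H$. Otherwise Assumption 1 gives $|R-R^\circ|\le L\sum_h\|X_h-S_h\|^\alpha$. Hence
$$\mathbb E|R-R^\circ|\le(H+1)E+H(p+2/N).$$
Apply Lemma 3 and $6(H+1)\le9H$. ∎

### C. Upper Bound on the Gap

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\pi_E$ be any policy.*

*(a) With the schedule (3), SWEEP satisfies*
$$|\mathrm{Gap}|\le\mathbb E|R-R^\circ|\le300\,\Lambda^2LH^2\Big(\frac{\ln N}N\Big)^{\alpha/d}.$$

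*(b) With $\kappa_h=N/(4H)$ for all $h$, it satisfies*
$$|\mathrm{Gap}|\le\mathbb E|R-R^\circ|\le40\,LH^2\Big(\frac HN\Big)^{\alpha/d}.$$

*Proof.* In both parts the first inequality follows from $\Delta_{bias}=0$.

(a) If $H>N/(32\ln N)$, the stated bound exceeds $H$ and there is nothing to prove. So assume $H\le N/(32\ln N)$.

If $2^l\le h-g<2^{l+1}$, the set $\{g+1,\dots,h\}$ contains a multiple of $2^l$. For each $l$ there are at most $2^l$ such values of $h$. Thus
$$\sum_{h>g}\Big(1+\min_{g<i\le h}\kappa_i\Big)\le H+\bar\kappa\sum_{l=0}^{\lfloor\log_2H\rfloor}2^{l}\,2^{-2l/(1+\beta)}=H+\bar\kappa\Lambda\le\frac N{16\ln N}.$$
Lemma 4 with $\Gamma=N/(16\ln N)$ gives $p\le1/(2N\ln N)\le1/N$.

At most $H2^{-l}$ steps have $v(h)=l$. Hence
$$\sum_h\kappa_h^{-\beta}\le H\bar\kappa^{-\beta}\sum_{l=0}^{\lfloor\log_2H\rfloor}2^{-l}\,2^{2\beta l/(1+\beta)}=H\Lambda\bar\kappa^{-\beta}.$$
Lemma 5 now gives the bound $288\Lambda^2LH^2(\ln N/N)^\beta+3H/N$, which implies the claim.

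(b) We may assume $H\le N$. Put $\kappa=N/(4H)$. Except with probability $He^{-2\kappa}$, every sweep has $T<2\kappa$. In that case $G_H\le2\kappa H=N/2$, so no phantom is selected. Hence $p\le He^{-2\kappa}\le H\kappa^{-\beta}$. Lemma 5 gives the bound $(9L+1)H^2(4H/N)^\beta+2H/N$, which implies the claim. ∎

**Remark 1.** SWEEP does not use $L$. It can also be run without $\alpha$, by setting $\beta=1$ in (3). Both sums in the proof of (a) are then bounded with $\Lambda=1+\lfloor\log_2H\rfloor$, whatever the true exponent is. Part (a) holds with this value of $\Lambda$.

**Remark 2.** The geometry enters only through (6). For a finite state space, (6) gives $\mathbb P(X_h\ne S_h)\le|\mathcal S|/\kappa_h$. The same proof then gives a gap of $O(|\mathcal S|H^2\log^2H\,\log N/N)$. Up to logarithms, this extends the rate of [1] from Markov experts to history-dependent experts.

## V. Additional Result: Upper Bound on the Absolute Gap

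If the expert is suboptimal, a small expected gap could hide large errors of both signs. The next theorem rules this out.

**Theorem 2.** *For any decrements,*
$$\mathbb E|J(\pi_E)-J(\hat\pi)|\le\mathbb E|R-R^\circ|+2H^2/\sqrt N .$$

*Proof.* Let $\mathcal P$ be the list of the $M$ demonstrations in the ideal pool, with their tie-breakers but without their counters. We have $J(\hat\pi)=\mathbb E[R|\mathcal D]$ and $\mathbb E[R^\circ|\mathcal D,\mathcal P]=\mathbb E[R^\circ|\mathcal P]$. By Jensen's inequality and Lemma 2, it suffices to show that $\mathrm{Var}(\mathbb E[R^\circ|\mathcal P])\le4H^4/N$. This variance is $\mathrm{Cov}(R^\circ,R')$, where $R'$ is the reward of a second ideal run that is conditionally independent of the first given $\mathcal P$.

Give each demonstration two independent initial counters $(u,u')$, one for each run. Give each phantom the counter $\infty$ in the run to which it does not belong. The triples $(\omega,u,u')$ form a Poisson process $\Xi$.

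The first run explores the set $B=\{u\le G_H(\omega)\}$, which contains exactly its $H$ selected points. By Lemma 1(c) and the marking theorem, $\Xi\setminus B$ is Poisson on the complement of $B$, given the first run and $\Xi\cap B$. Replace the points in $B$ by those of an independent copy of $\Xi$. The resulting process $\Xi''$ has the law of $\Xi$, and it is independent of the first run and of $\Xi\cap B$.

Repeat the second run on $\Xi''$, keeping all its other randomness. Let $R''$ be its reward and $B''=\{u'\le G_H''(\omega)\}$ its explored set. Then $R''$ is independent of $R^\circ$. By induction over the steps, a run is unchanged when points outside its explored set are changed. Hence $R'=R''$ unless $B\cap B''$ contains a point of $\Xi$ or of $\Xi''$.

Consider one of the $H$ points of $\Xi\cap B$. Given the first run, its counter $u'$ is either infinite or uniform on $(0,N/2]$. The function $G_H''$ is independent of the first run and of this counter. Since $\mathbb EG_H''(\omega)=H$ for every $\omega$ by Lemma 2, the point lies in $B''$ with probability at most $2H/N$. The same argument, with the two independent runs exchanged, applies to the $H$ points of $\Xi''\cap B''$. Thus $\mathbb P(R'\ne R'')\le4H^2/N$, and
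$$\mathrm{Cov}(R^\circ,R')=\mathbb E\big[(R^\circ-J(\pi_E))(R'-R'')\big]\le4H^4/N .\qquad∎$$

**Remark 3.** When $d\ge2\alpha$, and so for every $d\ge2$, the extra term is at most $LH^2N^{-\alpha/d}$. The rates of Theorem 1 then hold for the absolute gap. When $d<2\alpha$, a term of order $N^{-1/2}$ is unavoidable. To see this, let the reward be the action $a\in\{0,1\}$, and let the expert toss one biased coin and repeat the outcome for the whole episode. Then $J(\hat\pi)/H$ estimates the bias from $N$ tosses, so the worst-case absolute gap is $\Omega(H/\sqrt N)$.

## VI. Lower Bounds

We use a continuous version of the absorbing-state construction of [1], [2]. The actions are $0$ and $1$, and the reward is $\psi(x)=\min(1,2x_1)$. The initial law $\nu$ is supported on finitely many points with $x_1\ge1/2$.

We choose *hazards* $b_h(x,a)\in[0,1]$ that are $(L,\alpha)$-Hölder in $x$, and set
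$$P_h(\cdot|x,a)=q\,\nu+(1-q)\,\delta_0,\qquad q=\min\{\psi(x),\,1-b_h(x,a)\}.$$
Since $L\ge2$, Assumptions 1 and 2 hold. The origin is absorbing and earns nothing.

In each instance below, every point in the support of $\nu$ has an action of zero hazard, and the expert plays it. The expert is thus deterministic, Markov and optimal, with value $H$. Its states are independent draws from $\nu$.

Suppose that, on average over a prior on instances, a learner that has survived to step $h$ is absorbed at that step with probability at least $y$, for every $h<H$. Put $y'=\min(y,1/H)$. Then some instance has
$$\mathrm{Gap}\ge\sum_{h=1}^{H-1}\big(1-(1-y')^h\big)\ge\sum_{h=1}^{H-1}\frac{hy'}2\ge\frac18\min\{H,\,yH^2\}.\tag{7}$$

Our hazards are built from the bumps $\phi_z(x)=\eta\,(1-2n\|x-z\|)_+$. A bump vanishes at distance $1/(2n)$ from its centre $z$. Any maximum of bumps is $\alpha$-Hölder with constant $\eta(2n)^\alpha$.

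**Theorem 3.** *For every learner there are an MDP satisfying Assumptions 1 and 2, with two actions, and a deterministic optimal expert, such that*
$$\mathrm{Gap}\ge\tfrac1{256}\min\{H,\ LH^2N^{-\alpha/d}\}.$$

*Proof.* Let $n=\lceil(2N)^{1/d}\rceil\le4N^{1/d}$. Let $\nu$ be uniform on a grid of $n^d\ge2N$ points in $[1/2,1]^d$ with spacing $1/(2n)$. Draw independent fair bits $\theta_{h,z}$ for all steps $h$ and grid points $z$. Put
$$b_h(x,a)=\max_{z:\ \theta_{h,z}\ne a}\phi_z(x),\qquad\eta=\min\{1,LN^{-\beta}/8\},$$
where an empty maximum is zero. Then $\eta(2n)^\alpha\le L$.

Given survival to step $h$, the learner's state $z$ is uniform on the grid and independent of the data. With probability at least $1/2$, no demonstration visits $z$ at step $h$. In that case $\theta_{h,z}$ is independent of everything the learner has seen, so the learner plays the wrong action with probability $1/2$. Apply (7) with $y=\eta/4$. ∎

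**Corollary 1.** *The minimax gap over all MDPs satisfying Assumptions 1 and 2 and all experts lies between*
$$\frac1{256}\min\big\{H,\ LH^2N^{-\alpha/d}\big\}\quad\text{and}\quad\min\Big\{H,\ 300\Lambda^2LH^2\Big(\frac{\min(H,\ln N)}N\Big)^{\alpha/d}\Big\}.$$
*For fixed $H$ and $L$ it is $\Theta(N^{-\alpha/d})$. When $d\ge2\alpha$, the same bounds hold for the absolute gap up to a universal constant.*

**Remark 4.** In the proof of Theorem 3, every learner disagrees with the expert with probability at least $1/4$ under the expert's own state law. So the rate cannot be obtained by first estimating the expert's policy.

We now turn to discretization. A *histogram learner* fixes a uniform grid of $n^d$ cells before seeing the data. At step $h$ it draws its action from a law determined by $h$, the current cell, and the demonstrated pairs $(s_h,a_h)$ with $s_h$ in that cell. The algorithm Mimic-Emp of [1], applied to the cells, is an example.

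**Theorem 4.** *For every $n$ and every histogram learner there is an instance as in Theorem 3 with*
$$\mathrm{Gap}\ge\tfrac1{88}\min\{H,\ H^2N^{-\alpha/(\alpha+d)}\}.$$

*Proof.* As in [9], a coarse grid and a fine grid fail for different reasons. Put $c=N^{1/(1+\beta)}$, so that $c^{-\beta}=c/N=N^{-\alpha/(\alpha+d)}$.

*Case $n^d\le4c$.* Let $\nu$ be uniform on $z_0=(1,\dots,1)$ and $z_1=(1-\frac1{2n},1,\dots,1)$, which share a cell. Put $b_h(\cdot,a)=\phi_{z_{1-a}}$ with $\eta=n^{-\alpha}$, so that $\eta(2n)^\alpha\le2\le L$. The two points need opposite actions, and the learner errs with probability $1/2$. We may take $y=n^{-\alpha}/2\ge c^{-\beta}/8$.

*Case $n^d>4c$.* More than $2c\ge\lceil c\rceil$ cells meet $\{x_1\ge1/2\}$. Choose $\lceil c\rceil+1$ points of this region in distinct cells. Give $\lceil c\rceil\le N$ of them mass $1/(N+1)$ each, and give the last point the remaining mass. Put $b_h(x,a)=\mathbf 1\{a\ne\theta_h\}$, with independent fair bits $\theta_h$.

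The data of step $h$ and the bit $\theta_h$ are independent of survival to step $h$. The learner's cell contains no demonstration with probability at least
$$\frac c{N+1}\Big(1-\frac1{N+1}\Big)^N\ge\frac c{2eN}.$$
In that case its action is independent of $\theta_h$. We may take $y=c/(4eN)\ge c/(11N)$.

In both cases (7) gives the claim. ∎

## VII. Examples

We give two analytic examples. No numerical experiments were run.

**Noisy control.** Let $s_{h+1}$ be the projection onto $[0,1]^d$ of $f_h(s_h,a_h)+\sigma Z_h$, where $Z_h$ is standard Gaussian. Suppose that $f_h$ and $r_h$ are Lipschitz in the state, uniformly over actions. Two such Gaussians have total variation distance at most the Euclidean distance of their means divided by $2\sigma$, and projection cannot increase it. The assumptions thus hold with $\alpha=1$. For $d=2$, SWEEP imitates any expert with absolute gap $\tilde O(LH^2N^{-1/2})$, whatever the dimension of the action. The worst-case rate of histogram learners over the corresponding Hölder class is no better than $N^{-1/3}$.

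**Nearest-neighbour cloning.** It may seem better to copy the demonstration whose step-$h$ state is closest. This rule is biased. Let $d=1$, let $10$ divide $N$, and let the reward be the action $a\in\{0,1\}$. Draw every state independently from a law with $N/10$ well separated pairs of nearby atoms. Each pair has a light atom of mass $1/N$ and a heavy atom of mass $9/N$. The expert plays $1$ exactly at the light atoms and earns $H/10$.

The nearest-neighbour rule plays $1$ only if it is at a light atom that was demonstrated at that step, or if the heavy atom of its pair was not. The probability of this is at most
$$\tfrac1{10}\big(1-(1-1/N)^N\big)+e^{-9}<0.07 .$$
Its worst-case gap is therefore at least $0.03H$ for every such $N$, although neither rewards nor transitions depend on the state.

## VIII. Conclusion

We determined the minimax rate of offline imitation of an arbitrary expert in a Hölder MDP. It is $\min\{H,LH^2N^{-\alpha/d}\}$ up to logarithmic factors, and it does not depend on the action space. The upper bound comes from selecting nearby demonstrations without bias, while using the same data at all $H$ steps. Histogram learners and nearest-neighbour cloning both miss this rate.

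Some questions remain. For $d\ge2$ our bounds differ by a factor of order $\min(H,\ln N)^{\alpha/d}$, and for $d=\alpha=1$ by a further $\log^2H$. For the absolute gap with $d=1$ and $\alpha>1/2$, we have not determined the dependence on $H$. Finally, our policy has memory, and we do not know whether a Markov policy can attain the same bound.
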